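\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{A Short Proof of the Characterization of\\
Semi-uniform Input-to-state Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wakaiki proved that, for uniformly globally stable semi-linear systems on
Banach spaces, semi-uniform input-to-state stability, the semi-uniform limit
property, and the semi-uniform asymptotic gain property are equivalent.
We give a short, self-contained proof of this theorem under its original
assumptions. The argument estimates the smallest norm attained by a
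trajectory up to the present time. It yields the required $\mathcal{KL}$
function by an explicit formula in one sequence of hitting times, without
interpolation, smoothing, or a majorization lemma for comparison functions.
\end{abstract}

\section{Introduction}

Let $A$ generate a $C_0$-semigroup on a Banach space $X$, and let
$\phi(t,x_0,u)$ be the state at time $t$ of the forward complete system
\begin{equation}
\label{eq:system}
\dot x(t)=Ax(t)+F\big(x(t),u(t)\big),\quad t\geq 0;\qquad x(0)=x_0\in X,
\end{equation}
whose input $u$ lies in a normed function space $\mathcal U$.
Semi-uniform input-to-state stability (ISS), introduced by Wakaiki
\cite{Wakaiki}, requires uniform global stability (UGS) and an estimate
\begin{equation}
\label{eq:ISS}
\|\phi(t,x_0,u)\|\leq \kappa(\|x_0\|_A,t)+\eta(\|u\|_{\mathcal U})
\qquad \forall x_0\in D(A),~u\in\mathcal U,~t\geq 0,
\end{equation}
where $\kappa\in\mathcal{KL}$, $\eta\in\mathcal K_\infty$, and $\|\cdot\|_A$
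is the graph norm. The main theorem on this notion,
Theorem~3.9 of \cite{Wakaiki}, states that for a UGS system the estimate
\eqref{eq:ISS} is equivalent to each of two attractivity properties.
The limit property asks trajectories to visit certain balls by a given time,
and the asymptotic gain property asks them to stay in such balls from a given
time on. The purpose of this paper is to simplify the proof of that theorem.

Characterizations of this type go back to Sontag and Wang \cite{SW1996} for
ordinary differential equations. Mironchenko and Wirth \cite{MW2018} extended
them to uniform and strong ISS in infinite dimensions. There are also versions
for weak ISS \cite{Schmid2019}, for input-to-output stability \cite{BDM2024},
and for ISS measured by a Lyapunov--Krasovskii functional \cite{MWCB2026}.

The substantial part of the theorem is the passage from the limit property to
\eqref{eq:ISS}. The proof in \cite{Wakaiki} adapts that of Theorem~5 in
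\cite{MW2018} and has three stages. First, the asymptotic gain property is
derived. Second, a sequence of convergence times is chosen for every radius
$r>0$, which gives a decaying step bound for that radius. Third, this family
of bounds, which need not be monotone or continuous in $r$, is majorized by a
single $\mathcal{KL}$ function. For the last stage, \cite{Wakaiki} refers to
the construction in \cite{MW2018}. Another classical route to a
$\mathcal{KL}$ bound regularizes and inverts the convergence times for each
radius, and then majorizes the resulting family \cite{LSW1996}.

We replace these stages by one inequality. With $r=\|x_0\|_A$, the limit
property with gain $\nu$ implies
\[
\min_{0\leq s\leq t}\|\phi(s,x_0,u)\|
\leq \big(r^2+\sqrt r\,\big)\ell(t)+\nu(\|u\|_{\mathcal U}),
\qquad
\ell(t):=\sum_{n=1}^\infty 2^{\,2-n-t/\tau_n},
\]
where $\tau_n$ is the time that the limit property assigns to the accuracy
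$4^{-n}$ and the radius $2^n$. The point is that the minimum never exceeds
$r$, so the weight $r^2+\sqrt r$ leaves room to spare for both small and large
initial states. This weight is the same for all systems, and hence nothing
has to be regularized in $r$. Applying UGS from a time at which the minimum is
attained then gives \eqref{eq:ISS}.

Restarting a trajectory by means of UGS is the same device as in
\cite{MW2018,Wakaiki}. Summing with geometric weights along a diagonal
sequence of radii and accuracies is familiar from converse Lyapunov theory;
see, e.g., the proof of Theorem~III.9 in \cite{BM2026}. Bounds with separated
variables are known from Sontag's $\mathcal{KL}$ lemma
\cite{Sontag1998,Kellett2014}, which starts from a given $\mathcal{KL}$
function. Our contribution is to obtain such a bound, with a fixed weight,
directly from the limit property. No result of these papers is used in the
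proof.

Section~\ref{sec:basic} fixes the system class and the stability notions.
Section~\ref{sec:char} contains the proof, followed by some comments on the
estimate.

\paragraph{Notation:}
We write $\mathbb N:=\{1,2,\dots\}$, $\mathbb R_+:=[0,\infty)$, and
$\|x\|_A:=\|x\|+\|Ax\|$ for $x$ in the domain $D(A)$ of $A$.
A continuous function $\mathbb R_+\to\mathbb R_+$ is of class $\mathcal K$ if
it is strictly increasing and vanishes at $0$, of class $\mathcal K_\infty$ if
it is in addition unbounded, and of class $\mathcal L$ if it decreases
strictly to $0$. A continuous function
$\kappa:\mathbb R_+\times\mathbb R_+\to\mathbb R_+$ is of class $\mathcal{KL}$
if $\kappa(\cdot,t)\in\mathcal K$ for every $t\geq0$ and
$\kappa(r,\cdot)\in\mathcal L$ for every $r>0$.

\section{Basic facts on semi-linear systems and their stability}
\label{sec:basic}

The setting and all definitions in this section are those of
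\cite[Section~3]{Wakaiki}.

\subsection{System class}

Let $X$ and $U$ be Banach spaces, let $A$ generate a $C_0$-semigroup
$(T(t))_{t\geq0}$ on $X$, and let $F:X\times U\to X$. The inputs form a normed
space $\mathcal U\subset L^1_{\mathrm{loc}}(\mathbb R_+,U)$ with
\begin{equation}
\label{eq:shift}
u(\cdot+s)\in\mathcal U,\quad
\|u(\cdot+s)\|_{\mathcal U}\leq\|u\|_{\mathcal U}
\qquad\forall u\in\mathcal U,~s\geq0.
\end{equation}
The map $t\mapsto F(f(t),u(t))$ is assumed to be locally integrable whenever
$f$ is continuous and $u\in\mathcal U$. We denote the system
\eqref{eq:system} by $\Sigma(A,F)$.

\begin{definition}
We call $\Sigma(A,F)$ \emph{forward complete} if, for each $x_0\in X$ and
$u\in\mathcal U$, exactly one continuous function $x:\mathbb R_+\to X$
satisfies
\[
x(t)=T(t)x_0+\int_0^tT(t-\sigma)F\big(x(\sigma),u(\sigma)\big)\,\mathrm d\sigma
\qquad\forall t\geq0.
\]
This \emph{mild solution} is written as $\phi(\cdot,x_0,u)$.
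\end{definition}

Splitting the integral at $s$ shows that $x(\cdot+s)$ is a mild solution with
initial state $x(s)$ and input $u(\cdot+s)$. For a forward complete system,
uniqueness therefore gives
\begin{equation}
\label{eq:cocycle}
\phi(t,x_0,u)=\phi\big(t-s,\phi(s,x_0,u),u(\cdot+s)\big),
\qquad 0\leq s\leq t.
\end{equation}

\subsection{Definitions of stability and attractivity}

\begin{definition}
We call $\Sigma(A,F)$ \emph{uniformly globally stable (UGS)} if it is forward
complete and, for some $\gamma,\mu\in\mathcal K_\infty$,
\begin{equation}
\label{eq:UGS}
\|\phi(t,x_0,u)\|\leq\gamma(\|x_0\|)+\mu(\|u\|_{\mathcal U})
\qquad\forall x_0\in X,~u\in\mathcal U,~t\geq0.
\end{equation}
We call it \emph{semi-uniformly ISS} if it is UGS and \eqref{eq:ISS} holds for
some $\kappa\in\mathcal{KL}$ and $\eta\in\mathcal K_\infty$.
\end{definition}

\begin{definition}
Let $\Sigma(A,F)$ be forward complete. It has the \emph{semi-uniform limit
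property} if there is a gain $\nu\in\mathcal K_\infty$ such that every pair
$\varepsilon,r>0$ admits a finite time $\tau(\varepsilon,r)$ with the
following property: whenever $x_0\in D(A)$, $\|x_0\|_A\leq r$, and
$u\in\mathcal U$, the inequality
\begin{equation}
\label{eq:attr}
\|\phi(s,x_0,u)\|\leq\varepsilon+\nu(\|u\|_{\mathcal U})
\end{equation}
holds for some $s\in[0,\tau(\varepsilon,r)]$.
The \emph{semi-uniform asymptotic gain property} is defined in the same way,
with \eqref{eq:attr} required for all $s\geq\tau(\varepsilon,r)$ instead.
\end{definition}

In both cases $\tau(\varepsilon,r)$ may be enlarged, so we take it to be
positive.

\section{Characterization of semi-uniform input-to-state stability}
\label{sec:char}

\subsection{Proof of the characterization}

We begin with the estimate for the minimum. It does not require UGS.

\begin{lemma}
\label{lem:min}
Let $\Sigma(A,F)$ be forward complete and have the semi-uniform limit property
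with gain $\nu$. Put $\rho(r):=r^2+\sqrt r$. Then there is $\ell\in\mathcal L$
such that
\begin{equation}
\label{eq:min}
\min_{0\leq s\leq t}\|\phi(s,x_0,u)\|
\leq\rho(\|x_0\|_A)\,\ell(t)+\nu(\|u\|_{\mathcal U})
\end{equation}
for all $x_0\in D(A)$, $u\in\mathcal U$, and $t\geq0$.
\end{lemma}

\begin{proof}
Define
\[
\tau_n:=\tau(4^{-n},2^n),\qquad
\ell(t):=\sum_{n=1}^\infty 2^{\,2-n-t/\tau_n}.
\]
Each term is of class $\mathcal L$ and the series converges uniformly on
$\mathbb R_+$, so $\ell\in\mathcal L$.

Fix $x_0$, $u$, and $t$, and set
\[
r:=\|x_0\|_A,\qquad
d:=\min_{0\leq s\leq t}\|\phi(s,x_0,u)\|-\nu(\|u\|_{\mathcal U}).
\]
We must show that $d\leq\rho(r)\ell(t)$, and may assume $d>0$. Taking $s=0$
gives $d\leq r$. Hence $r+d^{-1/2}\geq r+r^{-1/2}>1$, and there is
$n\in\mathbb N$ with
\[
2^{n-1}\leq r+d^{-1/2}<2^n.
\]
Since $r<2^n$, the inequality \eqref{eq:attr} with $\varepsilon=4^{-n}$ holds
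at some $s\in[0,\tau_n]$. Since $d>4^{-n}$, it holds at no $s\in[0,t]$.
Thus $t<\tau_n$, and the $n$th term of the series gives $\ell(t)\geq2^{1-n}$.
Consequently,
\[
d\leq 2^{n-1}d\,\ell(t)\leq\big(rd+\sqrt d\,\big)\ell(t)\leq\rho(r)\ell(t).
\qedhere
\]
\end{proof}

We can now prove Theorem~3.9 of \cite{Wakaiki}.

\begin{theorem}
\label{thm:main}
For the semi-linear system $\Sigma(A,F)$, each of the following conditions
implies the other two:
\begin{enumerate}
\item semi-uniform ISS;
\item UGS together with the semi-uniform limit property;
\item UGS together with the semi-uniform asymptotic gain property.
\end{enumerate}
\end{theorem}

\begin{proof}
\mbox{}[1.\ $\Rightarrow$ 3.]
UGS is part of the definition. Given \eqref{eq:ISS}, take $\nu:=\eta$ and
choose $\tau(\varepsilon,r)$ so that
$\kappa(r,\tau(\varepsilon,r))\leq\varepsilon$. The monotonicity of $\kappa$
gives \eqref{eq:attr} for all $s\geq\tau(\varepsilon,r)$.

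[3.\ $\Rightarrow$ 2.]
Take $s=\tau(\varepsilon,r)$ in \eqref{eq:attr}.

[2.\ $\Rightarrow$ 1.]
Let $x_0\in D(A)$, $u\in\mathcal U$, and $t\geq0$, and let $s\in[0,t]$ attain
the minimum in \eqref{eq:min}. The estimate \eqref{eq:UGS} is valid for all
initial states in $X$, and in particular for $\phi(s,x_0,u)$. Combining it
with \eqref{eq:cocycle} and \eqref{eq:shift}, and then using \eqref{eq:min}
and $\gamma(a+b)\leq\gamma(2a)+\gamma(2b)$ for $a,b\geq0$, we obtain
\begin{align*}
\|\phi(t,x_0,u)\|
&\leq\gamma\big(\|\phi(s,x_0,u)\|\big)+\mu(\|u\|_{\mathcal U})\\
&\leq\gamma\big(2\rho(\|x_0\|_A)\ell(t)\big)
+\gamma\big(2\nu(\|u\|_{\mathcal U})\big)+\mu(\|u\|_{\mathcal U}).
\end{align*}
This is \eqref{eq:ISS} with
\[
\kappa(r,t):=\gamma\big(2\rho(r)\ell(t)\big),\qquad
\eta:=\gamma\circ(2\nu)+\mu.
\]
As $\gamma,\mu,\nu,\rho\in\mathcal K_\infty$ and $\ell\in\mathcal L$, we have
$\kappa\in\mathcal{KL}$ and $\eta\in\mathcal K_\infty$.
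\end{proof}

\subsection{Comments on the estimate}

The proof of the theorem is complete. We add two remarks on the scope of the
argument and an example that explains the shape of $\rho$.

\begin{remark}
The proof of [3.\ $\Rightarrow$ 1.] in \cite{Wakaiki} keeps the gain $\mu$ if
it serves for both UGS and the asymptotic gain property. The calculation in
Lemma~\ref{lem:min} gives this as well. With $\tau$ taken from the asymptotic
gain property, use
\[
\tau_n:=\tau\big(4^{-n},\gamma^{-1}(2^n)\big),\quad
r:=\gamma(\|x_0\|_A),\quad
d:=\|\phi(t,x_0,u)\|-\mu(\|u\|_{\mathcal U}).
\]
Then $d\leq r$ by \eqref{eq:UGS}, and the inequalities $r<2^n$ and $d>4^{-n}$
again force $t<\tau_n$. Hence $d\leq\rho(r)\ell(t)$, which is \eqref{eq:ISS}
with $\kappa(\cdot,t)=\ell(t)\,\rho\circ\gamma$ and $\eta=\mu$.
\end{remark}

\begin{remark}
The graph norm enters only through $\|x_0\|\leq\|x_0\|_A$. The system enters
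only through $\phi(0,x_0,u)=x_0$, continuity in time, \eqref{eq:shift}, and
\eqref{eq:cocycle}. If $(D(A),\|\cdot\|_A)$ is replaced by $(X,\|\cdot\|)$,
the same proof therefore shows that UGS and the uniform limit property imply
uniform ISS for the abstract forward complete systems of \cite{MW2018}. This
is the implication (iv) $\Rightarrow$ (i) of Theorem~5 there.
\end{remark}

\begin{example}
Let $X=U=\mathbb R$, $A=0$, and $F(\xi,v):=-g(\xi)\xi$, where
$g(\xi):=\xi^2/(1+\xi^4)$. The system is forward complete because $F$ is
globally Lipschitz, and its solutions satisfy
\[
x(t)=x_0\exp\left(-\int_0^tg\big(x(s)\big)\,\mathrm ds\right).
\]
Thus $|x|$ is nonincreasing. Since $g$ has a positive minimum on
$\{\varepsilon\leq|\xi|\leq r\}$ for $0<\varepsilon\leq r$, the semi-uniform
limit property holds.

Fix $t>0$ and let $x_0>0$. From $0\leq g\leq1/2$ we get
$e^{-t/2}x_0\leq x(s)\leq x_0$ on $[0,t]$. As $g$ tends to $0$ at zero and at
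infinity, $x(t)/x_0\to1$ both as $x_0\to0$ and as $x_0\to\infty$. If
\eqref{eq:min} holds with some weight $\widetilde\rho$ in place of $\rho$ and
some $\ell\in\mathcal L$, then $u=0$ gives
$\liminf\widetilde\rho(r)/r\geq1/\ell(t)$ at both ends. Since $t$ is
arbitrary,
\[
\frac{\widetilde\rho(r)}{r}\to\infty
\qquad\text{as $r\to0$ and as $r\to\infty$}.
\]
In particular, neither summand of $\rho(r)=r^2+\sqrt r$ can be omitted or
replaced by a multiple of $r$.
\end{example}

\section{Conclusion}

We have reproved the attractivity-based characterization of semi-uniform ISS
in its original generality. The limit property bounds the minimum of the norm
of a trajectory on $[0,t]$, up to the input gain, by a fixed weight times an
explicit decaying series. One application of UGS transfers this bound to the
state at time $t$ and gives a formula for the $\mathcal{KL}$ function.

\end{document}
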